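# Coverage of the Markov link method: a short proof by correcting the true link

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a cell can be sequenced or have its shape traced, but not both. The Markov link method (MLM) of Loper et al. uses such unpaired categorical measurements, collected from several subpopulations, to give credible intervals for the conditional law of one measurement given the other. This law is called the *link*, and it is assumed to be the same in every subpopulation. The main theorem of that paper makes two further assumptions: the link is strictly positive, and the subpopulation distributions of the first measurement are linearly independent. It concludes that the intervals, enlarged by any fixed ε > 0, contain the true link with probability tending to one as all sample sizes grow.

We give a short, self-contained proof of this theorem. With high probability, one explicit matrix formula turns the true link into a nearby link that fits a posterior draw exactly. This replaces the implicit function argument and both projection estimates in the original proof. The only probability tools needed are the law of large numbers and the inequalities of Chebyshev and Markov.

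## Significance Statement

An interval computed from unpaired measurements is hard to check against experiment, because the paired measurements that would test it are unavailable. Its credibility therefore depends heavily on theory. We reduce the large-sample guarantee for the MLM, under its original positivity and independence assumptions, to a calculation that can be checked in a few minutes.

## Introduction

Imagine several groups of neurons, each selected by a different genetic marker. In every group, some cells are classified by their RNA and others by their shape. We would like to know how the two classifications are related, although no cell has received both. If the relationship is the same in every group, the differences between groups constrain it. The MLM [1] turns these constraints into intervals.

The intervals are the output of a chain of computations. The method draws group frequencies from a posterior, projects them onto the frequencies that some link could produce, solves linear programs, and takes percentiles. The coverage proof in [1] follows the sampling error along this chain, which requires stability arguments for optimization problems whose feasible sets are themselves random.

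We work instead with a single witness. If some link close to the truth fits a draw exactly, then the projection leaves that draw unchanged, and the linear programs give bounds that enclose this link. Under the assumptions of [1], such a link can be written down.

Section 1 recalls the method, Section 2 describes the results, and Section 3 compares them with earlier work. Appendices A and B contain the exact definitions and the complete proof. Appendices C and D contain supplementary observations that the proof does not use.

## 1 The Markov link method

Each specimen has a selection procedure $\ell$ and two categorical types $X$ and $Y$, of which only one is observed. Three matrices describe the population:

- $F^*_{\ell x}$ is the probability that $X=x$ under procedure $\ell$.
- $H^*_{\ell y}$ is the probability that $Y=y$ under procedure $\ell$.
- $G^*_{xy}$ is the probability that $Y=y$ given $X=x$. This is the link, assumed not to depend on $\ell$.

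They satisfy

$$F^*G^*=H^*. \tag{1}$$

The data inform us about $F^*$ and $H^*$, but (1) may have many solutions. For each posterior draw $(F,H)$, the MLM therefore computes the smallest and largest possible value of each entry of the link. It combines these bounds across draws into an interval $C_{x,y}$.

## 2 Mathematical results

Assume that $F^*$ has linearly independent rows and that $G^*$ is strictly positive. Theorem 1, in Appendix B, states that for each $\epsilon>0$, with probability tending to one as all sample sizes grow, every $G^*_{xy}$ is within $\epsilon$ of $C_{x,y}$. This is Theorem 1 of [1]. It places no restriction on the relative sample sizes, and it holds for any number of Monte Carlo draws as well as for exact posterior percentiles.

Here is the idea. The true link misses a draw $(F,H)$ by the residual $H-FG^*$. We remove that residual by setting

$$G=G^*+R\,(FR)^{-1}(H-FG^*), \tag{2}$$

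where $R$ is a fixed right inverse of $F^*$. Linear independence supplies $R$. Positivity ensures that a small correction creates no negative entries. The rows of $G$ sum to one automatically, because the rows of the residual sum to zero.

The assumptions cannot simply be omitted. Appendix C gives a counterexample for each, using very unequal sample sizes. Positivity can, however, be weakened: it is needed only for a set of $X$-types whose columns in $F^*$ have full rank (Corollary 2). Under the original assumptions, unidentified entries of the link are also covered with no enlargement at all (Corollary 3).

## 3 Relation to prior work

The method, the theorem and its assumptions are due to Loper et al. [1], and their Appendix B contains the only earlier proof we know. After quoting posterior concentration, that proof makes three perturbation arguments:

1. An implicit function theorem produces a feasible matrix near $H$.
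2. A local comparison between Kullback–Leibler divergence and Euclidean distance transfers this closeness to the projected draw.
3. A further stability argument controls the Euclidean projection of $G^*$ onto the perturbed set of compatible links.

Formula (2) replaces all three. We keep the overall plan of finding a compatible link near the truth. The simplification is to construct that link first, directly from the unprojected draw, so that neither projection needs an estimate.

Correcting a residual with a right inverse is a standard device, and we claim no novelty for it. The stability of linear systems under rank and interior-point conditions is classical; see Robinson [2]. Formula (2) is an explicit instance of that phenomenon. Abdalla, Vershynin and Zou [3] use iterated corrections of a similar form for a different feasibility problem. Our treatment of the Dirichlet posterior is the textbook mean and variance calculation.

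Passing from a posterior on identified quantities to statements about an identified set is studied in general by Kline and Tamer [4]. Voronin [5] and Goff and Mbakop [6] develop other procedures for linear programs and linear systems with estimated coefficients, including degenerate cases. In particular, [5] shows how plug-in bounds can fail without regularity. Our proof invokes no result from [1–6].

## 4 Conclusion and future work

Under linear independence and positivity, the coverage theorem for the MLM follows from one linear correction and a count of the draws for which it works. Loper et al. expected that both assumptions could be removed. Our examples show that this is not possible for the algorithm as it stands when relative sample sizes are unrestricted. We do not settle which conditions are necessary when the sample sizes are comparable.

## A Exact details of the method

Write $\mathbf 1$ for a column of ones. A matrix is *stochastic* if its entries are nonnegative and its rows sum to one. Fix stochastic matrices $F^*$ of size $\Omega_\ell\times\Omega_X$ and $G^*$ of size $\Omega_X\times\Omega_Y$, and put $H^*=F^*G^*$. A *link* is any stochastic matrix of the same size as $G^*$. Let

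$$\Theta(F,H)=\{G: G\text{ is a link and }FG=H\}.$$

The data are two tables of counts. Row $\ell$ of $\mathscr D_X$ is $\mathrm{Multinomial}(n_\ell,F^*_{\ell\cdot})$, and row $\ell$ of $\mathscr D_Y$ is $\mathrm{Multinomial}(m_\ell,H^*_{\ell\cdot})$.

Given the data, Algorithm 1 of [1] repeats the following steps independently $N$ times.

1. Draw the rows of $F$ and $H$ independently, with $F_{\ell\cdot}\sim\mathrm{Dirichlet}(1+\mathscr D_{X,\ell\cdot})$ and $H_{\ell\cdot}\sim\mathrm{Dirichlet}(1+\mathscr D_{Y,\ell\cdot})$.
2. Among matrices $H'$ with $\Theta(F,H')\ne\emptyset$, let $\tilde H$ minimize
$$D(H\|H')=\sum_{\ell,y}H_{\ell y}\log\frac{H_{\ell y}}{H'_{\ell y}}.$$
3. Let $g_{\rm lo}(y|x)$ and $g_{\rm hi}(y|x)$ be the minimum and maximum of $G_{xy}$ over $G\in\Theta(F,\tilde H)$.

The interval $C_{x,y}$ runs from the 2.5th percentile of the values $g_{\rm lo}(y|x)$ to the 97.5th percentile of the values $g_{\rm hi}(y|x)$. We write $N=\infty$ for the version that uses exact posterior percentiles. The notation $C_{x,y}\pm\epsilon$ means that the interval is extended by $\epsilon$ at each end.

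Two immediate features of these definitions will be used.

- The divergence $D(H\|H')$ is nonnegative and vanishes only at $H'=H$. Hence $\tilde H=H$ whenever $\Theta(F,H)\neq\emptyset$.
- If more than half of the values are at most $t$, so is their 2.5th percentile. If more than half are at least $t$, so is their 97.5th percentile. This holds with or without linear interpolation between order statistics.

## B Consistency results

The assumptions are those of [1].

- **Linear independence.** The rows of $F^*$ are linearly independent.
- **Positivity.** Every entry of $G^*$ is positive.

**Theorem 1.** *Under these assumptions, for all $\epsilon,\delta>0$ there is a constant $c=c(F^*,G^*,\epsilon,\delta)$ such that, whenever all $n_\ell,m_\ell>c$ and $N\in\{1,2,\dots,\infty\}$,*

$$\mathbb P\big(G^*_{xy}\in C_{x,y}\pm\epsilon\ \text{ for all }x,y\big)\ge1-\delta .$$

*Proof.* Probabilities are over the data and the draws together. Limits are in probability, as the smallest sample size tends to infinity.

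*Step 1: a single draw converges.* Consider an entry of $F$ or $H$ with true value $p$, in a row with $k$ categories and $n$ specimens. Its observed count is $d\sim\mathrm{Binomial}(n,p)$. Given the data, the entry has mean and variance

$$\mu=\frac{d+1}{n+k},\qquad \frac{\mu(1-\mu)}{n+k+1}\le\frac1n .$$

The law of large numbers gives $\mu\to p$, and Chebyshev's inequality shows that the entry differs from $\mu$ by an amount tending to zero. Thus $F\to F^*$ and $H\to H^*$.

*Step 2: correct the true link.* By linear independence, we can fix a matrix $R$ with $F^*R=I$. Then $FR\to I$, so $FR$ is invertible with probability tending to one. When it is invertible, set

$$G=G^*+R\,(FR)^{-1}(H-FG^*).$$

Multiplying on the left by $F$ gives $FG=H$. Multiplying on the right by $\mathbf 1$ gives $G\mathbf 1=\mathbf 1$, because $(H-FG^*)\mathbf 1=\mathbf 1-\mathbf 1=0$. Finally, $G\to G^*$, because $(FR)^{-1}\to I$ and $H-FG^*\to0$.

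Call a draw *good* if $G$ is defined, is nonnegative, and is within $\epsilon$ of $G^*$ in every entry. Since $G\to G^*$ and $G^*$ is strictly positive, we can choose $c$ so that a draw is bad with probability at most $\delta/2$ whenever all sample sizes exceed $c$.

For a good draw, $G\in\Theta(F,H)$. Hence $\tilde H=H$, and for all $x,y$,

$$g_{\rm lo}(y|x)\le G_{xy}\le G^*_{xy}+\epsilon,\qquad g_{\rm hi}(y|x)\ge G_{xy}\ge G^*_{xy}-\epsilon. \tag{3}$$

*Step 3: most draws are good.* Let $\rho$ be the fraction of the $N$ draws that are bad. If $N=\infty$, let $\rho$ be the posterior probability of a bad draw. In either case $\mathbb E\rho\le\delta/2$, so Markov's inequality gives $\mathbb P(\rho\ge\tfrac12)\le\delta$.

When $\rho<\tfrac12$, more than half of the draws satisfy (3). The lower endpoint of every $C_{x,y}$ is then at most $G^*_{xy}+\epsilon$, and the upper endpoint is at least $G^*_{xy}-\epsilon$. ∎

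## C Two failure cases

In both examples $\Omega_X=\Omega_Y=2$ and $N$ is any fixed finite number. We fix all $n_\ell=n$, with $n$ as large as we like, and let all $m_\ell\to\infty$. The law of $F$ then stays fixed, while $H\to H^*$ in probability by Step 1, which uses neither assumption. In each example the coverage probability tends to zero for every $n$, so no constant $c$ can work.

### C.1 Without linear independence

Take

$$F^*=H^*=\begin{pmatrix}0.5&0.5\\0.5&0.5\end{pmatrix},\qquad G^*=\begin{pmatrix}0.9&0.1\\0.1&0.9\end{pmatrix}.$$

The draw $F$ is almost surely invertible. Since $F\mathbf 1=\mathbf 1$ and the columns of $H^*$ are constant, $F^{-1}H^*=H^*$. Therefore

$$F^{-1}H=H^*+F^{-1}(H-H^*)\to H^*.$$

The rows of $F^{-1}H$ sum to one, so it is a link with probability tending to one. In that case $\tilde H=H$ and $\Theta(F,\tilde H)=\{F^{-1}H\}$. This applies to each of the $N$ draws, so both endpoints of $C_{1,1}$ converge to $0.5$.

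The true value is $0.9$, so coverage tends to zero for every $\epsilon<0.4$, although the link is positive. The mechanism is the one familiar from weak instruments [7]: noise in $F$ is mistaken for variation between subpopulations.

### C.2 Without positivity

This example adapts the discontinuity described in Appendix C.3 of [1]. Take one selection procedure, with $F^*=H^*=(0,1)$ and $G^*=I$. Linear independence holds.

The link whose two rows both equal $H$ belongs to $\Theta(F,H)$, so $\tilde H=H$. Every $G\in\Theta(F,H)$ satisfies $F_{11}G_{11}\le H_{11}$. Since $F_{11}>0$ almost surely,

$$g_{\rm hi}(1|1)\le H_{11}/F_{11}\to0 .$$

The upper endpoint of $C_{1,1}$ thus converges to $0$, whereas $G^*_{11}=1$. Coverage tends to zero for every $\epsilon<1$.

## D Extensions

### D.1 Weaker positivity and coverage without enlargement

The proof allows any right inverse $R$. Choosing one with zero rows leaves the corresponding rows of $G^*$ uncorrected.

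**Corollary 2.** *Let $S$ be a set of $X$-types whose columns in $F^*$ span $\mathbb R^{\Omega_\ell}$. Suppose $G^*_{xy}>0$ for all $x\in S$ and all $y$. Then the conclusion of Theorem 1 holds, and $\epsilon$ may be replaced by $0$ for every $x\notin S$.*

*Proof.* The spanning condition lets us choose $R$ with $F^*R=I$ and with zero rows outside $S$. Then $G_{xy}=G^*_{xy}$ for $x\notin S$. These entries are automatically nonnegative, so Step 2 needs positivity only on $S$. For $x\notin S$, (3) holds with $\epsilon=0$. Step 3 is unchanged. ∎

**Corollary 3.** *Under the assumptions of Theorem 1, suppose the entry $(x,y)$ is unidentified, meaning that $G'_{xy}\ne G^*_{xy}$ for some $G'\in\Theta(F^*,H^*)$. Then $\mathbb P(G^*_{xy}\in C_{x,y})\to1$ as all sample sizes tend to infinity.*

*Proof.* Let $v$ be column $y$ of $G'-G^*$. Then $F^*v=0$ and $v_x\neq0$, so column $x$ of $F^*$ is a linear combination of the others. Apply Corollary 2 with $S$ consisting of all types except $x$. ∎

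### D.2 The conditioned posterior

In [1], the projection step approximates an ideal procedure. That procedure conditions the posterior on the event $\mathscr A=\{\Theta(F,H)\ne\emptyset\}$ and takes exact percentiles. Under the same assumptions, Theorem 1 holds for its intervals too.

Indeed, take $N=\infty$ in the proof and consider a dataset with $\rho<\tfrac12$. Every good draw belongs to $\mathscr A$. Hence $\mathscr A$ has positive posterior probability, and conditioning on it cannot decrease the probability of a good draw. That probability remains above one half, so the last paragraph of Step 3 applies as written.
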